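# LOCAL ACCELERATION AND SATURATION OF MEMORY IN THE LIMITED MEMORY BFGS METHOD WITH ACCURATE LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We analyze the L-BFGS method, with a fixed number $m$ of corrections, scalar scaling and no restarts, on uniformly convex functions with a Lipschitz Hessian. The line search is exact or makes one interpolation, and the run begins near the minimizer with an empty memory. We assume that the initial error is not concentrated on $N$ short intervals of the spectrum of the Hessian at the minimizer. We prove that for $N$ iterations the method then obeys, up to a small change in the condition number $\kappa$, the conjugate gradient bound with factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The number $N$ can be proportional to the dimension, or infinite in a Hilbert space. The radius of the neighborhood depends neither on $N$ nor on the dimension. For fixed $m$ it is inverse polynomial in the constants of the assumptions. We also prove that the $m-1$ older corrections change the search direction only by a relative amount of the order of the gradient norm. When the initial error fills a union of intervals containing the spectrum, we obtain a matching lower bound, with a limiting rate that does not depend on $m$. Loose line searches are not covered.

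*Key words:* large scale optimization, limited memory methods, rate of convergence, conjugate gradient method, Lanczos recurrence.

*Abbreviated title:* Acceleration and memory in L-BFGS.

## 1. Introduction.

Let $f:\mathbf R^n\to\mathbf R$ be smooth and uniformly convex, with gradient $g$. We wish to know how fast the limited memory BFGS method (L-BFGS) solves the problem

$$\min f(x) \tag{1.1}$$

when $n$ is much larger than the number of iterations performed.

Liu and Nocedal (1989) proved that the method is R-linearly convergent, and their experiments raised two questions that this theorem does not answer. First, the method was competitive with conjugate gradients. Their proof, however, bounds the angle between the search direction and the gradient, and so cannot give a rate better than that of steepest descent. Second, on their largest problems the number $m$ of stored corrections hardly mattered beyond $m=5$. They left the explanation as an open problem in their §4.1.

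For a quadratic with exact line searches both questions have the same answer: every $m$ produces the conjugate gradient iterates; see Nocedal (1980) and Kolda, O'Leary and Nazareth (1998). A continuity argument extends this to other functions only in a neighborhood that shrinks as the number of iterations grows. This suffices for methods that restart, as in Cohen (1972). But L-BFGS does not restart, and without restarts an early disturbance can alter the behavior permanently; see Crowder and Wolfe (1972) and Powell (1976).

Later linear rates for L-BFGS, such as those of Moritz, Nishihara and Jordan (2016) and Mannel (2024), also rest on bounds for the quasi-Newton matrices. The superlinear estimates of Jin, Jiang and Mokhtari (2024) and Rodomanov (2024) concern the full BFGS method. Those of Gao, Mokhtari and Koppel (2023) concern a different, greedy, limited memory method. We know of no earlier proof of a $\sqrt\kappa$ rate for unmodified L-BFGS on a general class of nonquadratic functions.

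In this paper we answer both questions for runs that start near the solution and use an accurate line search. This includes the option, tested by Liu and Nocedal, of forcing one cubic interpolation. The size of the problem enters as a hypothesis: the initial error must be *diffuse*, in the sense that $N$ intervals of small total length cannot carry almost all of its spectral measure. Let $\kappa$ be the condition number of the Hessian at the solution. The results are as follows.

(i) The gradient is reduced by a factor $\epsilon$ in $O(\sqrt\kappa\log(2\kappa/\epsilon))$ iterations, whenever this number is less than $N$. The neighborhood is independent of $n$, $N$ and $\epsilon$ (Theorems 4.2 and 5.2).

(ii) During the first $N$ iterations, the search direction differs from the one given by the newest correction alone by a relative amount $O(\|g_k\|)$ (same theorems).

(iii) Suppose that the initial error fills a union of intervals $\Sigma$ containing the spectrum. Then, over a comparable range of iterations, the rate is within any prescribed tolerance, from above and below, of the rate of the best polynomial iteration for $\Sigma$. The neighborhood depends on the tolerance and on $m$, but this rate does not (Corollary 5.4).

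The same estimates hold without closeness to the solution, for a limited number of iterations, if the Hessian is nearly constant and the line search tolerance is small.

Our approach draws on the analysis of the Lanczos process in finite precision by Paige (1980) and Greenbaum (1989). Perturbed conjugate gradient iterations were also studied by Golub and Ye (1999) and Notay (2000). In the finite precision theory the local errors are small by hypothesis. Here the older corrections feed earlier errors back into the iteration, and we must prove that this feedback dies out. We also need estimates whose constants do not grow with the number of steps.

In §2 we state the method and the assumptions. In §3 we show that the older corrections are nearly inactive as long as no single step reduces the gradient by a very large factor, and in §4 we deduce the accelerated rate. In §5 we show that such steps cannot occur when the initial error is diffuse, and we prove the lower bound.

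## 2. Preliminaries

All arguments, except those of §5.2, are valid in a real Hilbert space, with $u^Tv$ denoting the inner product. We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, $\rho_k=1/y_k^Ts_k$ and $V_k=I-\rho_ky_ks_k^T$.

**Algorithm 2.1 (L-BFGS method)**

(1) Choose $x_0$ and $m\ge1$, and set $k=0$.

(2) Stop if $g_k=0$. Let $I_k=\{i:\max(0,k-m)\le i<k\}$ and choose $\gamma_k>0$. Starting from $H=\gamma_kI$, apply

$$H\leftarrow V_i^THV_i+\rho_is_is_i^T \tag{2.1}$$

for $i\in I_k$ in increasing order. Call the result $H_k$.

(3) Set $d_k=-H_kg_k$ and $x_{k+1}=x_k+\alpha_kd_k$, with $\alpha_k>0$. Increase $k$ by one and go to (2).

Let $G$ be the Hessian of $f$ and $x_*\neq x_0$ its minimizer. Put $A=G(x_*)$, let $\mu$ and $L$ be the extreme points of the spectrum of $A$, and let $\kappa=L/\mu$.

**Assumptions 2.1.** There are constants $K\ge2$, $M\ge0$ and $\beta\ge0$ such that:

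(1) $f$ is twice continuously differentiable, and $K^{-1}I\preceq G(x)\preceq I$ for all $x$.

(2) $\|G(x)-A\|\le M\|x-x_*\|+\beta$ for all $x$.

(3) $K^{-1}\le\gamma_k\le K$.

(4) The steplengths satisfy

$$|g_{k+1}^Ts_k|\le\varepsilon_k|g_k^Ts_k|,\qquad\text{where }\ \varepsilon_k=M\|g_k\|+\beta. \tag{2.2}$$

These assumptions are in force throughout. The upper bound in (1) is a normalization of $f$. The usual scaling $\gamma_k=y_{k-1}^Ts_{k-1}/\|y_{k-1}\|^2$ lies in $[1,K]$, and so satisfies (3). Our results apply to the first $k$ steps when

$$\delta_k=M\|x_0-x_*\|+k\beta \tag{2.3}$$

is small. The main case is $\beta=0$, in which $\delta_k$ does not depend on $k$. The case $M=0$ describes a nearly quadratic function and a fixed line search tolerance.

From now on, $X=O(Y)$ means that $|X|$, or $\|X\|$, is at most $K^cY$, with an exponent $c$ that depends **only on $m$**. We write $O_\ell$ if $c$ may also depend on an integer $\ell$. The notation $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$. No such constant depends on $n$ or on the iteration number. We define

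$$p_k=d_k/\gamma_k,\qquad t_k=\alpha_k\gamma_k,\qquad\text{so that }\ s_k=t_kp_k .$$

**Lemma 2.1.** *All the matrices formed in step (2), and their inverses, are $O(1)$. If $g_j\ne0$ and $\varepsilon_j\le1/2$, then*

$$\|s_j\|\asymp\|y_j\|\asymp\|p_j\|\asymp\|g_j\|,\qquad y_j^Ts_j\asymp\|g_j\|^2,\qquad t_j\asymp1,$$

$$\|g_{j+1}\|=O(\|g_j\|),\qquad y_j-As_j=O(\varepsilon_j\|g_j\|).$$

*Proof:* We have $y_i=\overline G_is_i$, where $\overline G_i$ is the mean of $G$ over the step. Hence $\|V_i\|\le1+K$ and $\rho_i\|s_i\|^2\le K$, which bounds the result of at most $m$ updates (2.1). Each update increases the norm of the inverse by at most $\|y_i\|^2/y_i^Ts_i\le1$.

It follows that $\|p_j\|\asymp\|g_j\|$ and $-g_j^Ts_j\asymp\|g_j\|\|s_j\|$. By (2.2), $-g_j^Ts_j\asymp y_j^Ts_j\asymp\|s_j\|^2$. These relations give all the claims except the last. That one follows from assumption (2), because the step lies within distance $K\|g_j\|+\|s_j\|$ of $x_*$. □

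An exact line search satisfies (2.2), and so does one interpolation. Indeed, for $\alpha=O(1)$,

$$\frac{d}{d\alpha}f(x_k+\alpha d_k)=g_k^Td_k+\alpha\,d_k^TAd_k+O(\varepsilon_k\|g_k\|^2),$$

where $-g_k^Td_k\asymp d_k^TAd_k\asymp\|g_k\|^2$. The derivative of the cubic Hermite interpolant at $\alpha=0,1$ has the same expansion. If $\varepsilon_k\le K^{-c}$, its local minimizer is therefore $-g_k^Td_k/d_k^TAd_k+O(\varepsilon_k)$. This steplength satisfies (2.2) once $M$ and $\beta$ are enlarged by a factor $O(1)$. In the inductions of §4 and §5, $\varepsilon_k$ is shown to be this small before step $k$ is used.

## 3. The effect of the older corrections

In this section we suppose that

$$\varepsilon_j\le\tfrac12\quad\text{and}\quad\|g_{j+1}\|\ge\|g_j\|/K\qquad(0\le j<k). \tag{3.1}$$

Then $\|g_j\|\asymp\|g_k\|$ and $\varepsilon_j\asymp\varepsilon_k$ whenever $j\le k$ and $k-j$ is bounded in terms of $m$. In the proofs we measure the vectors $g_j,s_j,y_j,p_j$ in units of $\|g_k\|$.

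We begin with a perturbed form of the hereditary property of BFGS. It will be essential that $m$ corrections give orthogonality to $m+1$ steps.

**Lemma 3.1.** *If (3.1) holds, then $s_i^Tg_k=O(\varepsilon_k\|g_k\|^2)$ for $\max(0,k-m-1)\le i<k$.*

*Proof:* Fix $i$. We show that $s_i^Tg_l=O(\varepsilon_k)$ for $l=i+1,\dots,k$. For $l=i+1$ this follows from (2.2). Suppose that it holds up to some $l<k$, and note that $i\in I_l$. For $i<j<l$ we have $s_i^Ty_j=O(\varepsilon_k)$. Since $A$ is symmetric, Lemma 2.1 then gives $y_i^Ts_j=O(\varepsilon_k)$. Therefore

$$V_jy_i=y_i+O(\varepsilon_k),\qquad V_j^Ts_i=s_i+O(\varepsilon_k).$$

In the construction of $H_l$, the update with pair $i$ produces a matrix that maps $y_i$ to $s_i$. By (2.1), each later update preserves this relation up to $O(\varepsilon_k)$. Thus $H_ly_i=s_i+O(\varepsilon_k)$, and

$$y_i^Ts_l=-\alpha_lg_l^TH_ly_i=O(\varepsilon_k).$$

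Using the symmetry of $A$ again, $s_i^Tg_{l+1}=s_i^Tg_l+s_i^Ty_l=O(\varepsilon_k)$. The induction has at most $m$ steps. □

We now compare $p_k$ with the Fletcher–Reeves direction. Put $\omega_0=0$ and $\omega_k=\|g_k\|^2/\|g_{k-1}\|^2$, and define $\xi_k$ by

$$p_k=-g_k+\omega_kp_{k-1}+\xi_k. \tag{3.2}$$

Terms with a negative index are omitted, so $\xi_0=0$. The two-loop recursion of Nocedal (1980) gives

$$H_kg_k=\gamma_k\Big(g_k-\sum_i\sigma_iy_i\Big)+\sum_i\sigma_i's_i, \tag{3.3}$$

where all sums run over $I_k$ and

$$\sigma_i=\rho_is_i^T\Big(g_k-\sum_{l>i}\sigma_ly_l\Big),\qquad
\sigma_i'=\sigma_i-\rho_iy_i^T\Big(\gamma_k\big(g_k-\sum_l\sigma_ly_l\big)+\sum_{l<i}\sigma_l's_l\Big). \tag{3.4}$$

Consequently

$$\xi_k=\sum_i\sigma_iy_i-\sum_i\frac{\sigma_i'}{\gamma_k}s_i-\frac{\omega_k}{t_{k-1}}s_{k-1}. \tag{3.5}$$

Let $\zeta_k$ be the sum of the absolute values of the coefficients in (3.5), after the two terms in $s_{k-1}$ have been combined. Then $\zeta_0=0$ and $\xi_k=O(\zeta_k\|g_k\|)$. The accumulated error is

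$$Z_k=\sum_{j<k}(\varepsilon_j+\zeta_j).$$

Define

$$v_j=(-1)^j\frac{g_j}{\|g_j\|},\qquad a_j=\frac1{t_j}+\frac{\omega_j}{t_{j-1}},\qquad b_j=\frac{\sqrt{\omega_{j+1}}}{t_j},\qquad b_{-1}=0. \tag{3.6}$$

Multiply (3.2), at index $j$, by $A$, and use $Ap_i=(g_{i+1}-g_i)/t_i+O(\varepsilon_i\|g_i\|)$ for $i=j-1,j$. This gives the perturbed Lanczos recurrence

$$Av_j=b_{j-1}v_{j-1}+a_jv_j+b_jv_{j+1}+F_j,\qquad F_j=O(\varepsilon_{j-1}+\varepsilon_j+\zeta_j). \tag{3.7}$$

The relation for index $j$ needs no lower bound on $\|g_{j+1}\|$. If $g_{j+1}=0$, then $b_j=0$ and $v_{j+1}$ may be any unit vector.

Under (3.1) we have $a_j=O(1)$ and $b_j\asymp1$ for $j<k$. Moreover (3.2) and Lemma 3.1 give $v_j^Tv_{j+1}=O(\varepsilon_j+\zeta_j)$. Hence

$$\sum_{j<k}\big(\|F_j\|+|v_j^Tv_{j+1}|\big)=O(Z_k). \tag{3.8}$$

Let $T_k$ be the symmetric tridiagonal matrix with diagonal $a_0,\dots,a_{k-1}$ and off-diagonal $b_0,\dots,b_{k-2}$. The coordinate vectors of $\mathbf R^k$ are denoted by $e_0,\dots,e_{k-1}$.

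The next lemma gives weaker orthogonality than Lemma 3.1, but over a window of any fixed length. The commutator identity in its proof is that of Paige (1980).

**Lemma 3.2.** *If (3.1) holds and $\max(0,k-\ell)\le i<k$, then $g_i^Tg_k$ and $s_i^Tg_k$ are $O_\ell(Z_k\|g_k\|^2)$.*

*Proof:* Write $T=T_k$. Let $U$ be the strictly upper triangular $k\times k$ matrix with entries $v_j^Tv_l$, $j<l<k$, and let $w=(v_j^Tv_k)_{j<k}$. Substituting (3.7) in $v_j^TAv_l=v_l^TAv_j$ gives

$$TU-UT=b_{k-1}we_{k-1}^T+R, \tag{3.9}$$

where $R$ is upper triangular, with

$$R_{jl}=v_j^TF_l-v_l^TF_j\quad(j<l),\qquad R_{jj}=b_{j-1}v_{j-1}^Tv_j-b_jv_j^Tv_{j+1}.$$

Let $\chi$ be the monic characteristic polynomial of the trailing block of $T$ with indices $i+1,\dots,k-1$, and $\chi=1$ if this block is empty. The three-term recurrence for these polynomials gives $\chi(T)e_{k-1}=b_i\cdots b_{k-2}\,e_i$. Multiply (3.9) by $\chi(T)$ and take the trace. The left side contributes zero, so

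$$b_i\cdots b_{k-1}\;v_i^Tv_k=-\operatorname{tr}(\chi(T)R).$$

The entries of $\chi(T)$ are $O_\ell(1)$ and vanish at distance $\ell$ or more from the diagonal. By (3.8) the trace is $O_\ell(Z_k)$, which proves the first claim.

For the second, start from $p_{k-1}^Tg_k=O(\varepsilon_{k-1})$ and apply $\omega_jp_{j-1}=p_j+g_j-\xi_j$ for $j=k-1,\dots,i+1$. □

Let $\hat d_k$ be the direction obtained at $x_k$ by updating $\gamma_kI$ with the newest pair only.

**Proposition 3.3.** *There is $c=c(m)$ such that, if (3.1) holds and $\sum_{j<k}\varepsilon_j\le K^{-c}$, then*

$$\zeta_j=O(\varepsilon_j),\qquad d_j-\hat d_j=O(\varepsilon_j\|d_j\|)\qquad(1\le j\le k).$$

*Proof:* We first derive a recursive inequality that uses only (3.1). Let

$$\pi_k=\max_{j\in I_k}|g_j^Tg_k|/\|g_k\|^2 .$$

By (3.4) and Lemma 3.1, $\sigma_i=O(\varepsilon_k)$ and $\sigma_i'=O(1)$. Hence (3.3) gives $-g_k^Tp_k=\|g_k\|^2(1+O(\varepsilon_k))$. The same relation at index $k-1$, together with (2.2), gives $y_{k-1}^Ts_{k-1}=t_{k-1}\|g_{k-1}\|^2+O(\varepsilon_k)$. Therefore

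$$\rho_{k-1}\|g_k\|^2=\omega_k/t_{k-1}+O(\varepsilon_k). \tag{3.10}$$

For $i\in I_k$ with $i\le k-2$ we have $y_i^Tg_k=O(\pi_k)$, and so $\sigma_i'=O(\varepsilon_k+\pi_k)$. For the newest pair, $y_{k-1}^Tg_k=\|g_k\|^2+O(\pi_k)$. By (3.4) and (3.10),

$$\sigma'_{k-1}/\gamma_k=-\omega_k/t_{k-1}+O(\varepsilon_k+\pi_k).$$

Thus all coefficients in (3.5) are $O(\varepsilon_k+\pi_k)$. The same calculation applies when $I_k$ is replaced by $\{k-1\}$ in (3.3) and (3.4). We conclude that

$$\zeta_k=O(\varepsilon_k+\pi_k),\qquad d_k-\hat d_k=O\big((\varepsilon_k+\pi_k)\|d_k\|\big). \tag{3.11}$$

To estimate $\pi_k$, take $j\in I_k$ and use (3.2):

$$g_j^Tg_k=-p_j^Tg_k+\omega_jp_{j-1}^Tg_k+\xi_j^Tg_k .$$

Since $j-1\ge k-m-1$, the first two terms are $O(\varepsilon_k)$ by Lemma 3.1. The vector $\xi_j$ is a combination, with coefficients of total size $\zeta_j$, of vectors $s_i,y_i$ with $k-2m\le i\le k-2$. By Lemma 3.2 each of these has inner product $O(Z_k)$ with $g_k$. The earlier errors therefore return only through a product of two small quantities. With (3.11) we obtain, for some $C=O(1)$,

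$$\zeta_k+\pi_k\le C\varepsilon_k+CZ_k\sum_{j\in I_k}\zeta_j. \tag{3.12}$$

This inequality also holds at all earlier indices.

Suppose inductively that $\zeta_j\le2C\varepsilon_j$ for $j<k$. Then

$$Z_k\le(1+2C)K^{-c},\qquad \sum_{j\in I_k}\zeta_j\le2CmK^m\varepsilon_k .$$

For $c$ large enough the last term of (3.12) is at most $C\varepsilon_k$. Hence $\zeta_k+\pi_k\le2C\varepsilon_k$, and (3.11) completes the proof. □

## 4. Convergence Analysis

Gradients that are many iterations apart need not be nearly orthogonal, so $T_k$ need not be close to a compression of $A$. We show that its eigenvalues nevertheless stay near $[\mu,L]$.

Paige (1980) proved a result of this kind with constants that grow with $k$. To avoid that growth we use a quantity that the unperturbed recurrence conserves. It is modeled on a standard identity for the Green function of a Jacobi matrix; see Teschl (2000).

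**Lemma 4.1.** *Let $\Delta=1/(4K^3)$. There is $c=c(m)$ such that, if (3.1) holds and $Z_k\le K^{-c}$, then the eigenvalues of $T_k$ lie in $[\mu-\Delta,L+\Delta]$.*

*Proof:* Put $z=\mu-\Delta$ and $S=(A-zI)^{-1}$, which is positive definite and $O(1)$. Define

$$q_j=v_j^TSv_j>0,\qquad h_j=b_jv_j^TSv_{j+1},\qquad J_j=b_j^2q_jq_{j+1}-h_j^2+h_j,$$

with $h_{-1}=J_{-1}=0$. Let $\eta_j=\|F_j\|+|v_{j-1}^Tv_j|+|v_j^Tv_{j+1}|$. For $j<k$, (3.7) reads

$$b_jv_{j+1}+b_{j-1}v_{j-1}=(A-zI)v_j-(a_j-z)v_j-F_j .$$

Taking inner products with $Sv_j$ and with $S(b_jv_{j+1}-b_{j-1}v_{j-1})$ gives

$$h_j+h_{j-1}=1-(a_j-z)q_j+O(\eta_j), \tag{4.1}$$

$$b_j^2q_{j+1}-b_{j-1}^2q_{j-1}=-(a_j-z)(h_j-h_{j-1})+O(\eta_j). \tag{4.2}$$

Multiply (4.2) by $q_j$ and eliminate $(a_j-z)q_j$ by (4.1). The result is $J_j-J_{j-1}=O(\eta_j)$. By (3.8), $J_j=O(Z_k)$, so we may assume $J_j\le1/8$ for all $j<k$.

The Cauchy–Schwarz inequality gives $h_j^2\le b_j^2q_jq_{j+1}$, whence $h_j\le J_j\le1/8$. Also $b_j^2q_jq_{j+1}\le(\frac12-h_j)^2-\frac18$. Therefore

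$$b_j\sqrt{q_jq_{j+1}}\le\Big(\frac12-h_j\Big)-\frac1{16(\frac12-h_j)} .$$

This also holds for $j=-1$, with zero on the left. Since $h_j=O(1)$, the subtracted term exceeds the error in (4.1) when $c$ is large. Adding the inequalities for $j-1$ and $j$, using (4.1), and dividing by $q_j$, we get

$$a_j-z\ge b_{j-1}\sqrt{q_{j-1}/q_j}+b_j\sqrt{q_{j+1}/q_j}. \tag{4.3}$$

For any $w\in\mathbf R^k$ we have

$$2|w_jw_{j+1}|\le\sqrt{q_{j+1}/q_j}\;w_j^2+\sqrt{q_j/q_{j+1}}\;w_{j+1}^2 .$$

Hence (4.3) implies $w^T(T_k-zI)w\ge0$.

For the upper bound, apply the same argument to $-A$, $-a_j$ and $(-1)^jv_j$, with $z=-L-\Delta$. □

For a compact set $\Sigma\subset(0,1]$ define

$$E_\ell(\Sigma)=\min_{\deg Q\le\ell,\ Q(0)=1}\ \max_{\lambda\in\Sigma}|Q(\lambda)|,\qquad r(\Sigma)=\inf_{\ell\ge1}E_\ell(\Sigma)^{1/\ell}.$$

Thus $r(\Sigma)$ is the convergence factor of the best polynomial iteration for linear systems with spectrum in $\Sigma$. For an interval, the Chebyshev polynomials give $r([a,b])=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$ and $E_\ell\le2r^\ell$. We write $\|g\|_*=(g^TA^{-1}g)^{1/2}$.

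**Theorem 4.2.** *There is $c=c(m)$ with the following property. Let Assumptions 2.1 hold, let $\delta_k\le K^{-c}$, and suppose that*

$$\|g_{j+1}\|\ge\|g_j\|/K\qquad(0\le j<k). \tag{4.4}$$

*Then, with $\kappa'=\kappa+1/K$,*

$$\|g_j\|\le2\sqrt{\kappa'}\left(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\right)^{j}\|g_0\|\qquad(0\le j<k), \tag{4.5}$$

$$\|d_j-\hat d_j\|=O\big((M\|g_j\|+\beta)\,\|d_j\|\big)\qquad(1\le j\le k), \tag{4.6}$$

$$\|g_{j+\ell}\|_*\le\big(E_\ell(\operatorname{spec}A)+O_\ell(\delta_k)\big)\|g_j\|_*\qquad(\ell\ge1,\ j+\ell\le k). \tag{4.7}$$

*Moreover $Z_k=O(\delta_k)$ and $Z_{k+1}=O(\delta_{k+1})$.*

*Proof:* We show by induction on $k$ that

$$\sum_{j\le k}\|g_j\|\le C_0\|g_0\|, \tag{4.8}$$

for a constant $C_0=O(1)$, $C_0\geq 1$, specified below. This is clear for $k=0$. If it holds for $k-1$, then $\sum_{j<k}\varepsilon_j\le C_0\delta_k$, because $\|g_0\|\le\|x_0-x_*\|$. For $c$ large, (3.1) holds, and Proposition 3.3 gives (4.6) and $Z_k=O(\delta_k)$. By Lemma 4.1 the spectrum of $T_k$ lies in $[\mu',L']=[\mu-\Delta,L+\Delta]$, where

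$$L'/\mu'\le\kappa+4K^2\Delta=\kappa' .$$

Define polynomials by $P_0=1$ and

$$b_jP_{j+1}(\lambda)=(\lambda-a_j)P_j(\lambda)-b_{j-1}P_{j-1}(\lambda)\qquad(j<k).$$

From (3.6) we have $b_j/\|g_{j+1}\|+b_{j-1}/\|g_{j-1}\|=a_j/\|g_j\|$. This gives the exact formula

$$P_j(0)=(-1)^j\|g_0\|/\|g_j\|\qquad(j\le k). \tag{4.9}$$

As in Greenbaum (1989), we now apply the classical argument to $T_k$ in place of $A$. For $j<k$ we have $P_j(T_k)e_0=e_j$. These polynomials are therefore orthonormal for the spectral measure $\psi$ of $T_k$ at $e_0$.

Let $Q_j=P_j/P_j(0)$, and let $Q$ have degree at most $j$ with $Q(0)=1$. Then $(Q-Q_j)/\lambda$ has degree less than $j$, and is orthogonal to $Q_j$. Hence

$$\frac1{L'P_j(0)^2}\le\int\frac{Q_j^2}{\lambda}\,d\psi\le\int\frac{Q^2}{\lambda}\,d\psi\le\frac1{\mu'}\max_{[\mu',L']}Q^2 .$$

Together with (4.9) and the Chebyshev bound, this proves (4.5).

Summing (4.5), and using $\|g_k\|=O(\|g_{k-1}\|)$, gives (4.8) with a constant determined by (4.5) and Lemma 2.1 alone. We take this constant as $C_0$, and choose $c$ afterwards. The induction is complete. The bound on $Z_{k+1}$ follows from (4.8) and Proposition 3.3.

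It remains to prove (4.7). Let $Q(\lambda)=\prod_i(1-w_i\lambda)$ attain $E_\ell(\operatorname{spec}A)$. Replacing each complex number $w_i$ by the nearest point of $[1/L,1/\mu]$ does not increase $|Q|$ on $[\mu,L]$. We may thus assume that $Q(\lambda)=1+\lambda\tilde Q(\lambda)$, where $\tilde Q$ has degree less than $\ell$ and coefficients $O_\ell(1)$.

Measure vectors in units of $\|g_{j+\ell}\|$. By (3.7), the vector $\tilde Q(A)g_j$ equals, up to $O_\ell(\delta_k)$, a combination with coefficients $O_\ell(1)$ of the $g_i$ with $|i-j|<\ell$. By Lemma 2.1,

$$A^{-1}(g_{j+\ell}-g_j)=s_j+\dots+s_{j+\ell-1}+O_\ell(\delta_k).$$

Lemma 3.2, with a window of length $2\ell$, now gives

$$\|g_{j+\ell}\|_*^2=g_{j+\ell}^TA^{-1}Q(A)g_j+O_\ell(\delta_k).$$

Apply the Cauchy–Schwarz inequality and divide by $\|g_{j+\ell}\|_*$. Since both norms in (4.7) and their reciprocals are $O_\ell(1)$ in these units, (4.7) follows. □

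## 5. Very large problems

Condition (4.4) excludes steps at which the iteration almost terminates. After such a step the new gradient may consist mainly of the nonlinear error, and the estimates of §3 are lost. We now show that this cannot happen while the number of iterations is too small to resolve the spectrum.

Let $\Pi(\Omega)$ be the spectral projector of $A$ for a Borel set $\Omega$, and let $|\Omega|$ denote Lebesgue measure. The spectral measure of the initial error is

$$\nu(\Omega)=\|\Pi(\Omega)u\|^2,\qquad u=(x_0-x_*)/\|x_0-x_*\| .$$

**Definition 5.1.** The initial error is *$(N,K)$-diffuse*, where $N\le\infty$, if $\nu(\mathbf R\setminus B)\ge1/K$ for every union $B$ of at most $N$ intervals with $|B|\le1/K$.

In a Hilbert space this holds with $N=\infty$ and some $K$ whenever $\nu$ has a nonzero absolutely continuous part. In §5.2 we give finite dimensional examples with $N$ proportional to $n$.

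By Assumptions 2.1, $\|g_0\|\le\|x_0-x_*\|$ and $\|g_0-A(x_0-x_*)\|\le\delta_1\|x_0-x_*\|$. Since $A\succeq K^{-1}I$, it follows that

$$\sqrt{\nu(\Omega)}\le K\big(\|\Pi(\Omega)v_0\|+\delta_1\big). \tag{5.1}$$

A bounded Jacobi matrix with arbitrarily small off-diagonal entries has no absolutely continuous spectrum; see Dombrowski (1978) and Simon and Spencer (1989). The next lemma is a quantitative form of that principle which does not require the $v_j$ to be orthogonal.

We use the identity of Boole (1857); see also Loomis (1946). For real $\theta_i$, for $c_i\ge0$ and for $\Lambda>0$, the set where $|\sum_ic_i/(\lambda-\theta_i)|>\Lambda$ has measure $2\sum_ic_i/\Lambda$. For real $c_i$ of either sign, its measure is consequently at most $4\sum_i|c_i|/\Lambda$.

**Lemma 5.1.** *Let unit vectors $v_0,\dots,v_k$ satisfy the recurrence in (3.7) for $j<k$, with $b_0,\dots,b_{k-2}>0$ and $b_{k-1}\ge0$. Let $\tau>\sum_{j<k}\|F_j\|$ and $\Lambda>0$. There are sets $B$ and $B'$, each a union of at most $k$ intervals of total length at most $14/\Lambda$, such that:*

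*(a) $\|\Pi(\mathbf R\setminus B)v_0\|\le\Lambda(\tau+b_{k-1})$.*

*(b) If $b_{k-1}>0$ and $\Omega=\{|P_k|>\Lambda\}\setminus B'$, then $\|\Pi(\Omega)v_0\|\le\Lambda\tau+1/\Lambda$.*

*Proof:* Let $\phi_j(\lambda)=e_j^T(\lambda I-T_k)^{-1}e_0$ and $\chi(\lambda)=\det(\lambda I-T_k)$. Each $\chi\phi_j$ is a polynomial of degree less than $k$, and $\chi\phi_{k-1}=b_0\cdots b_{k-2}\ne0$. Given weights $w_j>0$ with sum one, let

$$B_w=\Big\{\lambda:\ \Lambda^2\chi(\lambda)^2<\sum_jw_j(\chi\phi_j)(\lambda)^2\Big\}.$$

This is the set where a polynomial of degree $2k$ with positive leading coefficient is negative, so it has at most $k$ components. It contains the eigenvalues $\theta_i$ of $T_k$. Outside it, $\sum_jw_j\phi_j^2\le\Lambda^2$.

To bound its length, take independent standard normal variables $z_j$ and orthonormal eigenvectors $u_i$ of $T_k$. Then

$$Y(\lambda):=\sum_j\sqrt{w_j}\,z_j\phi_j(\lambda)=\sum_i\frac{c_i}{\lambda-\theta_i},\qquad c_i=(u_i^Te_0)\sum_j\sqrt{w_j}\,z_j\,u_i^Te_j .$$

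By the Cauchy–Schwarz inequality,

$$\mathbf E\sum_i|c_i|\le\sum_i|u_i^Te_0|\Big(\sum_jw_j(u_i^Te_j)^2\Big)^{1/2}\le1 .$$

At every point of $B_w$ other than the $\theta_i$, the centered normal variable $Y(\lambda)$ has variance greater than $\Lambda^2$. Hence $|Y(\lambda)|>\Lambda$ with probability at least $0.3$. Fubini's theorem and Boole's bound give $0.3|B_w|\le4/\Lambda$, and so $|B_w|\le14/\Lambda$.

Now let $\Omega$ be disjoint from $B_w$, put $v=\Pi(\Omega)v_0$, and let $\Phi_j=(1_\Omega\phi_j)(A)$. The identity $(\lambda I-T_k)(\phi_j(\lambda))_j=e_0$ and the recurrence give

$$v=\sum_{j<k}\Phi_jF_j+b_{k-1}\Phi_{k-1}v_k. \tag{5.2}$$

For any vectors $W_j$ with $\|W_j\|\le\tau'w_j$ we have

$$\Big|v^T\sum_j\Phi_jW_j\Big|\le\tau'\sum_jw_j\|\Phi_jv\|\le\tau'\Big(\sum_jw_j\|\Phi_jv\|^2\Big)^{1/2}\le\tau'\Lambda\|v\|. \tag{5.3}$$

Suitable weights exist whenever $\sum_j\|W_j\|<\tau'$.

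For (a), let $W_j=F_j$ for $j<k-1$, $W_{k-1}=F_{k-1}+b_{k-1}v_k$, and $\tau'=\tau+b_{k-1}$. Take $B=B_w$ and $\Omega=\mathbf R\setminus B$. Then (5.2) and (5.3) give $\|v\|^2\le\tau'\Lambda\|v\|$.

For (b), let $W_j=F_j$ and $\tau'=\tau$, and take $B'=B_w$ for the corresponding weights. Since $b_{k-1}\phi_{k-1}=1/P_k$, the last term of (5.2) has norm at most $1/\Lambda$. Hence $\|v\|^2\le(\Lambda\tau+1/\Lambda)\|v\|$. □

We can now remove hypothesis (4.4).

**Theorem 5.2.** *There is $c=c(m)$ with the following property. Let Assumptions 2.1 hold, and let the initial error be $(N,K)$-diffuse. Then for every integer $k\le N$ with $\delta_k\le K^{-c}$, the gradients $g_0,\dots,g_k$ are nonzero and all the conclusions of Theorem 4.2 hold.*

*In particular, if $\beta=0$ and $M\|x_0-x_*\|\le K^{-c}$, then the accelerated bound (4.5) holds for all $j<N$.*

*Proof:* By Lemma 2.1 there is $K_1=K^{c_1}\ge K$, with $c_1=c_1(m)$, such that $t_j/(28K^3)\ge1/K_1$ whenever $g_j\ne0$ and $\varepsilon_j\le1/2$. We show by induction on $k$ that (4.4) holds with $K_1$ in place of $K$.

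Suppose that it holds for $j<k-1$. Theorem 4.2, applied with $K_1$ and $k-1$, gives $Z_k=O(\delta_k)$. In particular $\varepsilon_{k-1}\le1/2$ for $c$ large. Thus (3.7) holds for all $j<k$, with $\sum_{j<k}\|F_j\|=O(\delta_k)$. Enlarging $c$, we may assume that this sum is less than $\tau=1/(56K^3)$ and that $\delta_1\le1/(4K^2)$.

Apply Lemma 5.1(a) with $\Lambda=14K$. The set $B$ has at most $N$ components and length at most $1/K$. By diffuseness and (5.1),

$$K^{-2}\le K^{-1}\sqrt{\nu(\mathbf R\setminus B)}\le14K(\tau+b_{k-1})+\delta_1\le\tfrac12K^{-2}+14Kb_{k-1}.$$

Hence $b_{k-1}\ge1/(28K^3)$, and $\|g_k\|/\|g_{k-1}\|=t_{k-1}b_{k-1}\ge1/K_1$. This completes the induction.

Theorem 4.2 now applies with $K_1$. Its bound (4.5) implies the one stated with $K$, and powers of $K_1$ are powers of $K$. □

### 5.1. A matching lower bound

To conclude that additional corrections do not help, we must show that the method cannot be appreciably faster than the upper bound.

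**Definition 5.2.** Let $\Sigma\subset(0,1]$ be a nonempty finite union of disjoint closed intervals, each of length at least $1/K$. The initial error *fills $\Sigma$ with constants $(N,K)$* if $\nu(J)\ge|J|/K$ for every interval $J\subset\Sigma$ with $|J|\ge1/N$.

In this case every set $\Omega\subset\Sigma$ consisting of $q$ disjoint intervals satisfies

$$|\Omega|\le K\nu(\Omega)+q/N. \tag{5.4}$$

Remove from one component of $\Sigma$ at most $N/(4K)-1$ intervals of total length at most $1/(4K^2)$. By (5.4), what remains has $\nu$-measure at least $1/(2K^2)$. The initial error is therefore $(N/(4K)-1,\,4K^2)$-diffuse.

**Theorem 5.3.** *There is $c=c(m)$ with the following property. Let Assumptions 2.1 hold, and let the initial error fill $\Sigma$ with constants $(N,K)$. If $1\le k\le K^{-c}N$ and $\delta_k\le K^{-c}$, then*

$$\|g_k\|\ge K^{-11}(1-1/K)^k\,E_k(\Sigma)\,\|g_0\|. \tag{5.5}$$

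*Proof:* For $c$ large Theorem 5.2 applies, so $b_{k-1}>0$ and $\sum_{j<k}\|F_j\|=O(\delta_k)$. Let $\Lambda=K^{11}$. We may assume that this sum is less than $\tau=\Lambda^{-2}$ and that $\delta_1\le1/\Lambda$. By (5.1), the set $\Omega$ of Lemma 5.1(b) satisfies $\nu(\Omega)\le9K^2/\Lambda^2$.

Let $J$ be a component of $\Sigma$. The sets $\{|P_k|\le\Lambda\}$ and $B'$ have at most $k$ components each, so $\Omega\cap J$ has at most $2k+1$. By (5.4),

$$\big|\{\lambda\in J:|P_k(\lambda)|>\Lambda\}\big|\le\frac{14}\Lambda+\frac{9K^3}{\Lambda^2}+\frac{2k+1}N\le\frac1{4K^3}\le\frac{|J|}{4K^2}.$$

The second inequality holds because, for $c$ large, each of the three terms is at most $1/(12K^3)$.

We now use the Remez inequality (Borwein and Erdélyi (1995), Theorem 5.1.1). If a real polynomial of degree $k$ has modulus at most one on an interval $J$, except on a set of measure at most $\theta^2|J|$ with $0<\theta<1$, then its modulus is at most $((1+\theta)/(1-\theta))^k$ on all of $J$. With $\theta=1/(2K)$ this gives

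$$\max_\Sigma|P_k|\le\Lambda(1-1/K)^{-k}.$$

On the other hand $\max_\Sigma|P_k|\ge E_k(\Sigma)|P_k(0)|$. Formula (4.9) completes the proof. □

**Corollary 5.4.** *Fix $K$, a set $\Sigma$ as in Definition 5.2, a bound $\bar m$ on the memory, and $0<\eta<r(\Sigma)$. There is a constant $C$, depending only on these data, with the following property. Let Assumptions 2.1 hold, let $\operatorname{spec}A\subset\Sigma$, and let the initial error fill $\Sigma$ with constants $(N,K)$. Then for every $1\le m\le\bar m$ and every $k\le N/C$ with $\delta_k\le1/C$,*

$$C^{-1}\big(r(\Sigma)-\eta\big)^k\le\frac{\|g_k\|}{\|g_0\|}\le C\big(r(\Sigma)+\eta\big)^k. \tag{5.6}$$

*Proof:* All hypotheses remain true when $K$ is increased, so we may assume $1/K\le\eta$. The lower bound then follows from (5.5), since $E_k(\Sigma)\ge r(\Sigma)^k$ and $r(\Sigma)\le 1$.

For the upper bound choose $\ell$ with $E_\ell(\Sigma)<(r(\Sigma)+\eta)^\ell$. By Theorem 5.2, (4.7) holds, and for $C$ large its factor is at most $(r(\Sigma)+\eta)^\ell$. Apply it to consecutive blocks of $\ell$ steps, and use Lemma 2.1 for the remaining steps. □

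When $N=\infty$ and $\beta=0$, (5.6) holds for all $k$. As $x_0$ approaches $x_*$ along a fixed direction that fills $\Sigma$, both the lower and the upper limit of $\|x_k-x_*\|^{1/k}$ therefore tend to $r(\Sigma)$, whatever the value of $m$.

### 5.2. Random starting directions

**Proposition 5.5.** *Fix $D\ge1$, and let $u$ be uniformly distributed on the unit sphere of $\mathbf R^n$. The following statements hold with probability tending to one as $n\to\infty$.*

*(a) If $A$ has at least $n/D$ eigenvalues whose mutual distances are at least $1/(Dn)$, then the initial error is $(n/(4D),\,128D^2)$-diffuse.*

*(b) Suppose that the components of $\Sigma$ have length at least $1/D$, and that every interval $J\subset\Sigma$ with $|J|\ge D/n$ contains at least $n|J|/D$ eigenvalues. Then the initial error fills $\Sigma$ with constants $(n/(256D\log n),\,8D)$.*

*Proof:* In an eigenbasis of $A$ write $u=z/\|z\|$, with $z$ standard normal. With probability tending to one, $\|z\|^2\le2n$.

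(a) Let $n'\ge n/D$ be the number of separated eigenvalues. Each event $|z_i|\ge1/4$ has probability greater than $0.8$. With probability tending to one, it therefore occurs for at least $3n'/4$ of them. A union of at most $n/(4D)$ intervals of total length at most $1/(128D^2)$ contains at most $n/(4D)+n/(128D)\le n'/2$ of the separated eigenvalues. Its complement has $\nu$-measure at least $(n'/4)/(32n)\ge1/(128D)$.

(b) Let $N=n/(256D\log n)$, and divide $\Sigma$ into cells with lengths between $1/(8N)$ and $1/(4N)$. There are at most $n$ cells, and each contains some number $q\ge32\log n$ of eigenvalues. The sum of the corresponding $z_i^2$ is less than $q/2$ with probability at most $e^{-q/16}\le n^{-2}$. With probability tending to one, every cell $J$ thus has $\nu(J)\ge|J|/(4D)$. At least half of any interval in $\Sigma$ of length $1/N$ or more is covered by whole cells. □

As an example, consider the partially separable function

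$$f(x)=\sum_{i=0}^{n}\varphi(x^{i+1}-x^i)+\sum_{i=1}^n\psi(x^i),\qquad x^0=x^{n+1}=0 .$$

Let $\varphi$ and $\psi$ be uniformly convex and minimized at zero, with bounded and Lipschitz second derivatives, scaled so that $G\preceq I$. The eigenvalues of $A$ are

$$\psi''(0)+4\varphi''(0)\sin^2\frac{\pi i}{2n+2},\qquad i=1,\dots,n .$$

Consecutive eigenvalues are at most a constant times $1/n$ apart, and those in the middle third are at least a constant times $1/n$ apart. Both parts of Proposition 5.5 therefore apply, with $\Sigma=[\psi''(0),\psi''(0)+4\varphi''(0)]$ and $\beta=0$. The constants $D$, $K$ and $M$, and hence the neighborhoods in Theorem 5.2 and Corollary 5.4, do not depend on $n$.

## 6. Final Remarks

In the regime studied here, the speed of L-BFGS and its insensitivity to $m$ have a common cause. A diffuse initial error prevents the iteration from almost terminating. The older corrections then remain nearly inactive, and the method follows a conjugate gradient recurrence whose errors have a small sum. With $m=1$ and exact line searches the iterates are those of the Polak–Ribière method, so the results also apply to that method without restarts.

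The analysis has three limitations. It requires a start with empty memory, either near the solution or on a nearly quadratic function. The exponent $c(m)$ obtained from the proof grows with $m$, so the theorems say nothing about the full BFGS method. Finally, the line search must be accurate. The experiments of Liu and Nocedal on their largest problems used a loose line search that usually accepts the unit step. Our results explain the saturation of memory for their accurate line search option, under the stated hypotheses. The corresponding question for the loose line search remains open.
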